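\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ph}{\varphi}
\newcommand{\pb}{\bar\varphi}
\newcommand{\Part}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent}

\title{Optimal Control of Phase-Field Fracture\\ with Vanishing Residual Stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limit of a time-discrete optimal control problem for phase-field fracture as the residual stiffness $\kappa$ tends to zero, with all other parameters fixed. The control is a boundary force with Tikhonov weight $\alpha$, the states are global energy minimizers, and the objective is an $L^2$-continuous functional of the phase field. For simply connected polygons and for three-dimensional Lipschitz domains, the optimal forces vanish and the limit is a shape optimization problem in which neither the elasticity tensor nor $\alpha$ appears. In three dimensions, its relaxation has a convex feasible set, and the optimal value for tracking a regular buried crack in $L^1$ has the exact order $1/\log\log\log(1/(\alpha\kappa))$.
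\end{abstract}

\section{Introduction}
Phase-field models \cite{AT,BFM} describe a crack by a function and thereby make it accessible to PDE-constrained optimization. Their control by boundary forces has been studied with regard to existence and optimality conditions \cite{FSH,HN,NWW1}, the limit in the irreversibility penalty \cite{NWW2}, and algorithms \cite{KSW}. It is also the main application of the stabilized SQP theory of Uihlein and Wollner \cite[Section 7]{UW}, whose model we use.

Given a force $q$ on the Neumann boundary $\Gamma_N$ of a body $\Omega\subset\R^d$ and a previous phase field $\pb$, the energy of one time step is
\[
\mathcal E_\kappa(u,\ph;q,\pb):=\tfrac12\big(((1-\kappa)\ph^2+\kappa)\C e(u),e(u)\big)-(q,u)_{L^2(\Gamma_N)}+\Psi(\ph,\pb).
\]
Here $u$ is the displacement, $e(u)$ its symmetric gradient, and $\ph=0$ marks broken material. The term $\Psi$ collects the surface energy, the irreversibility penalty and the viscosity. For $\alpha>0$ and a functional $J$ of the crack history $\ph=(\ph^1,\dots,\ph^M)$, we consider
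\begin{equation}\label{P}\tag{P$_\kappa$}
\begin{aligned}
\min\quad & J(\ph)+\frac\alpha2\sum_{i=1}^M\|q^i\|^2_{L^2(\Gamma_N)}\\
\text{s.t.}\quad & (u^i,\ph^i)\text{ minimizes }\mathcal E_\kappa(\cdot,\cdot\,;q^i,\ph^{i-1}),\qquad i=1,\dots,M.
\end{aligned}
\end{equation}
Replacing the minimization by its Euler--Lagrange system, as is done in \cite{NWW1,UW}, gives a second problem, which we call (P$_\kappa'$).

The residual stiffness $\kappa$ is artificial. It makes the state equation uniformly elliptic, and the Fredholm property on which \cite{UW} relies rests on this. As $\kappa$ is chosen very small, one would like to know which problem is being approximated. For prescribed displacements and without control, quasi-static phase-field evolutions converge to Griffith evolutions when $\kappa$ and the crack width vanish suitably \cite{Gia,Planar}. For prescribed forces, the energy without residual stiffness is in general unbounded below, a difficulty known since \cite{FM}. Thus one cannot simply set $\kappa=0$ in \eqref{P}, and we know of no earlier result on its limit.

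We show that the control problem nevertheless has a limit, and that this limit contains no mechanics. The optimal forces tend to zero, and $J$ is minimized over the unloaded profiles of all cracks attached to $\Gamma_N$ (Theorem~\ref{thm:main}). On simply connected polygons, the key is an estimate that is uniform in the load: every energy minimizer lies within $c|\log\kappa|^{-1/4}$ of such a profile in $H^1$. On three-dimensional Lipschitz domains, the profiles are dense in an explicit convex set, and (P$_\kappa'$) has the same limit. For tracking a regular buried crack in three dimensions, we also find the sharp rate for \eqref{P}. It is triply logarithmic in $\alpha\kappa$ (Theorem~\ref{thm:rate}), so such a crack is free in the limit, while the force needed for a given accuracy grows triply exponentially.

The crack width stays fixed throughout. The functional $J$ depends on the phase field only, as in \cite{KSW}, so the displacement tracking of \cite{UW} is not covered. For (P$_\kappa'$) in the plane we obtain only an upper bound on the limit value.

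Several tools are adapted from other areas. The loads are built like the needle sequences and localized potentials of inverse problems \cite{Geb,Ike}, with the duality argument of quantitative Runge approximation \cite{RS}. Our Korn inequality uses the slicing argument of \cite{CCF}, and the planar extension lemma is related to \cite{CFI}. The convex relaxation follows the theory of Dirichlet shape optimization \cite{CDM,CM}, where the special role of connected sets in the plane is known from \cite{Sve}. The lower bound on the rate combines Domar's chain argument \cite{Dom}, in the elliptic form of \cite{LP}, with a capacity estimate.

\subsection*{Structure of the paper}
Section~\ref{sec:ass} fixes the setting. Section~\ref{sec:sub} treats a single time step and contains the auxiliary results. The limit problem is identified in Section~\ref{sec:conv}, and the sharp rate is proved in Section~\ref{sec:err}. The example in Section~\ref{sec:ex} shows that the limits in two and three dimensions differ.

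\section{Assumptions and notation}\label{sec:ass}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_G$ for the $L^2$ norm on a set $G$. A \emph{phase field} is a measurable function $\Omega\to[0,1]$, and $\pb$ always denotes one. A \emph{rigid motion} is an affine map with skew gradient. The generic constant $c>0$ never depends on $\kappa$, $\alpha$, $\pb$ or the forces.

\begin{assumption}\label{ass}\
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item\label{A1} $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. The set $\Gamma_N\subset\partial\Omega$ is nonempty and relatively open, and $\Gamma_D:=\partial\Omega\setminus\Gamma_N$ has positive surface measure.
\item\label{A2} $\C$ is a constant, symmetric and positive definite operator on symmetric matrices. The numbers $G_c,\varepsilon>0$, $\gamma,\eta\ge0$, $M\in\mathbb N$ and the phase field $\ph^0$ are fixed, and $0<\kappa\le\frac12$.
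\item\label{A3} If $d=2$, then $\partial\Omega$ is a simple closed polygon and $\Gamma_D$ is a finite union of closed segments of positive length.
\end{enumerate}
\end{assumption}
These assumptions hold from now on. Symmetric matrices are measured by $|\xi|^2:=\C\xi:\xi$, so that $\|e(u)\|$ is a Hilbert norm on $H^1_D:=\{u\in H^1(\Omega;\R^d):u=0\text{ on }\Gamma_D\}$. We set $Lu:=-\operatorname{div}\C e(u)$ and
\[
\Psi(\ph,\pb):=\frac{G_c\varepsilon}2\|\nabla\ph\|^2+\frac{G_c}{2\varepsilon}\|1-\ph\|^2+\frac\gamma4\|(\ph-\pb)_+\|_{L^4}^4+\frac\eta2\|\ph-\pb\|^2 .
\]
The derivative of $\Psi$ in $\ph\in H^1(\Omega)$ is
\begin{gather*}
\langle A(\ph,\pb),\psi\rangle=G_c\varepsilon(\nabla\ph,\nabla\psi)+(h(\ph,\pb),\psi),\\
h(s,t):=\tfrac{G_c}\varepsilon(s-1)+\gamma(s-t)_+^3+\eta(s-t),
\end{gather*}
and strong convexity gives
\begin{equation}\label{eq:convex}
c^{-1}\|\psi-\ph\|_{H^1}^2\le\Psi(\psi,\pb)-\Psi(\ph,\pb)-\langle A(\ph,\pb),\psi-\ph\rangle .
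\end{equation}
By the direct method, $\mathcal E_\kappa$ has a minimizer in $H^1_D\times H^1(\Omega)$. By truncation, every minimizer satisfies $0\le\ph\le1$. It solves the Euler--Lagrange system, whose second equation is
\begin{equation}\label{eq:EL}
\langle A(\ph,\pb),\psi\rangle+(1-\kappa)\int_\Omega\ph|e(u)|^2\psi=0\qquad\text{for all }\psi\in H^1(\Omega)\cap L^\infty(\Omega).
\end{equation}
In (P$_\kappa'$) we admit all solutions of this system with $0\le\ph^i\le1$.

\begin{definition}
A phase field $\ph\in H^1(\Omega)$ is a \emph{subsolution} for $\pb$ if $\langle A(\ph,\pb),\psi\rangle\le0$ for all nonnegative $\psi\in H^1(\Omega)$. The set $\mathcal C$ consists of all histories in which each $\ph^i$ is a subsolution for $\ph^{i-1}$.
\end{definition}
By \eqref{eq:EL}, all feasible histories of both problems lie in $\mathcal C$. Testing a subsolution with $\chi^2\ph$, for Lipschitz $\chi$, and with $\min\{\ph,t\}$, for $0<t\le1$, yields
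\begin{equation}\label{eq:cacc}
\|\chi\nabla\ph\|^2\le c\int_\Omega\big(\ph^2|\nabla\chi|^2+\ph\chi^2\big),\qquad\|\min\{\ph,t\}\|_{H^1}^2\le ct .
\end{equation}
Hence $\mathcal C$ is bounded in $H^1(\Omega)^M$ and compact in $L^2(\Omega)^M$. It is convex because $h$ is jointly convex.

\begin{definition}
For compact $S\subset\overline\Omega$, let $H_S$ be the closure in $H^1(\Omega)$ of the functions that vanish in a neighborhood of $S$. The \emph{profile} $P_S\pb$ is the minimizer of $\Psi(\cdot,\pb)$ on $H_S$. We call $S$ \emph{attached} if each of its connected components meets $\overline{\Gamma_N}$, and set
\[
\mathcal R:=\big\{(\ph^1,\dots,\ph^M):\ \ph^i=P_{S_i}\ph^{i-1}\text{ with attached sets }S_1,\dots,S_M\big\}.
\]
\end{definition}
Each profile is a phase field, and $A(P_S\pb,\pb)$ vanishes on $H_S$. By strong monotonicity we have, uniformly in $S$,
\begin{equation}\label{eq:lip}
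\|P_S\pb-P_S\pb'\|_{H^1}\le c\|\pb-\pb'\|.
\end{equation}

Let $\Sigma$ be a finite union of points if $d=2$, or of segments if $d=3$. For $0<r\le\frac12$, the cutoff $\omega_r:=\min\{1,(2\log(\dist(\cdot,\Sigma)/r)/|\log r|)_+\}$ is $0$ within distance $r$ of $\Sigma$ and $1$ beyond distance $\sqrt r$. For phase fields $\psi\in H^1(\Omega)$ and $t\ge0$, with $c$ depending on $\Sigma$,
\begin{equation}\label{eq:cut}
\|1-\omega_r\|_{H^1}^2\le\frac c{|\log r|},\qquad
\Psi\big(\min\{(\psi-t)_+,\omega_r\},\pb\big)\le\Psi(\psi,\pb)+ct+\frac c{|\log r|}.
\end{equation}
In particular, \eqref{eq:cacc} with $\chi=1-\omega_r$ shows that for $d=2$ all subsolutions satisfy
\begin{equation}\label{eq:small}
\|\nabla\ph\|^2_{\Omega\cap B(x,r)}\le c/|\log r|\qquad\text{for all }x\in\overline\Omega .
\end{equation}

Finally, we recall three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Let $Lz=0$ in $B(x,r)$, and let $f=|z|$ or $f=|e(z)|$. There are $c$ and $\theta\in(0,1)$, depending only on $\C$, such that
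\[
\sup_{B(x,r/4)}f\le c\,\big(\sup_Gf\big)^\theta\big(\sup_{B(x,r)}f\big)^{1-\theta}
\]
for all measurable $G\subset B(x,r/4)$ with $|G|\ge\frac12|B(x,r/4)|$. Indeed, all components of $z$ and $e(z)$ solve the scalar elliptic equation with operator $\det L$, so they satisfy the interior analyticity estimates required in \cite[Theorem 4]{AEWZ}, a result due to \cite{Ves}.
\item\label{F2} A symmetric $L^2$ matrix field on a disc which is locally a symmetric gradient equals $e(y)$ for some $y\in H^1$ on the whole disc. This is Saint-Venant's theorem in $L^2$ \cite{CC}.
\item\label{F3} If $d=2$, every minimizer of $\mathcal E_\kappa$ has $\ph\in C(\overline\Omega)$. Indeed, $u\in W^{1,s}$ for some $s>2$ by \cite{HMW}, and then \eqref{eq:EL} and \cite{Gro} give $\ph\in W^{1,\tilde s}$ for some $\tilde s>2$. No uniformity in $\kappa$ is needed here.
\end{enumerate}

\section{The incremental subproblem}\label{sec:sub}
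The natural scale of the force is $\sqrt\kappa$. Write $q=\sqrt\kappa\,p$ and $v=\sqrt\kappa\,u$, and let $U\in H_D^1$ solve
\[
(\C e(U),e(w))=(p,w)_{L^2(\Gamma_N)}\qquad\text{for all }w\in H_D^1.
\]
Completing the square gives
\begin{equation}\label{eq:square}
\mathcal E_\kappa(u,\ph;q,\pb)+\tfrac12\|e(U)\|^2=\frac{1-\kappa}{2\kappa}\|\ph\,e(v)\|^2+\tfrac12\|e(v-U)\|^2+\Psi(\ph,\pb).
\end{equation}
Comparison with $(v,\ph)=(U,0)$ shows that every minimizer, for every force, satisfies
\begin{equation}\label{eq:univ}
\|\ph\,e(u)\|+\|e(v-U)\|+\|\ph\,e(U)\|+\|\ph\|_{H^1}\le c .
\end{equation}

We first construct loads. A finite family $\mathcal Q$ of closed cubes from the grid of width $\rho\le\frac12$ is \emph{admissible} if all its cubes lie within distance $2$ of $\Omega$ and avoid $\Gamma_D$, and if each of them is joined to a cube disjoint from $\Omega$ by a chain of cubes in $\mathcal Q$ with common faces. Let $D$ be the union of $\mathcal Q$, and $D_\Omega$ the union of those cubes of $\mathcal Q$ that lie in $\Omega$.

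\begin{lemma}\label{lem:cubes}
For each admissible family there is $p$ with $\|p\|_{L^2(\Gamma_N)}\le\exp\exp(c\rho^{-d})$ and the following property. For all $\kappa$ and $\pb$, every minimizer of $\mathcal E_\kappa(\cdot,\cdot\,;\sqrt\kappa p,\pb)$ satisfies
\begin{equation}\label{eq:cubes}
\|\ph\|_{D_\Omega}\le c\rho,\qquad\tfrac{1-\kappa}2\|\ph\,e(u)\|^2+\Psi(\ph,\pb)\le\Psi(\psi,\pb)+c\rho^2
\end{equation}
for all $\psi\in H^1(\Omega)$ that vanish on $D\cap\Omega$.
\end{lemma}
\begin{proof}
For a cube $Q$ with center $x_Q$, let $K_Q:=\overline B(x_Q,\rho/8)$ and $T_Q:=\{\rho/6<|x-x_Q|<\rho/3\}$. Put $D':=\interior D\setminus\bigcup K_Q$. Fix $\chi\in C_c^\infty(B(0,1/3))$ with $\chi=1$ near $\overline B(0,1/6)$, and set
\[
V_1(x):=\sum_{Q\in\mathcal Q}\chi\Big(\frac{x-x_Q}\rho\Big)\frac{x-x_Q}\rho,\qquad F:=LV_1 .
\]
Then $F$ is supported in $\bigcup T_Q$ and $|F|\le c\rho^{-2}$.

Let $Lz=0$ in $D'$ with $\|z\|_{D'}=1$. If $Q$ and $Q'$ share a face, the open set $\interior(Q\cup Q')\setminus(K_Q\cup K_{Q'})$ is connected and contains $\overline{T_Q}\cup\overline{T_{Q'}}$. Applying \ref{F1} along a chain of balls in this set, together with interior estimates and scaling, gives $\|z\|_{T_{Q'}}\le c\|z\|_{T_Q}^{\theta_1}$ with a fixed $\theta_1\in(0,1)$. Let $n\le c\rho^{-d}$ be the number of cubes, $\vartheta:=\theta_1^n$ and $s:=\|z\|_{D'\setminus\Omega}$. Iteration yields $\|z\|_{T_Q}\le cs^\vartheta$ for all $Q$. As $s^\vartheta\le\rho^5+\rho^{-5/\vartheta}s$, we obtain
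\[
\Big|\int F\cdot z\Big|\le c\rho^{-4}s^\vartheta\le c\rho\|z\|_{D'}+R\|z\|_{D'\setminus\Omega},\qquad R:=c\rho^{-4-5/\vartheta}.
\]
By homogeneity, the outer inequality holds for all solutions $z\in L^2(D')$. The Hahn--Banach theorem provides $F_1,F_2\in L^2(D')$ with $\|F_1\|_{D'}\le c\rho$, $\|F_2\|_{D'}\le R$ and $F_2=0$ in $\Omega$, such that $F-F_1-F_2$ is orthogonal to all these solutions. It therefore lies in the closure of $L(C_c^\infty(D'))$. Choose $V_2\in C_c^\infty(D')$ with $\|LV_2-F+F_1+F_2\|_{D'}\le\rho$. Then $V:=V_1-V_2$ is supported in $D$ and
\[
e(V)=\rho^{-1}I\ \text{ on }\textstyle\bigcup K_Q,\qquad\|LV\|_\Omega\le c\rho,\qquad\|V\|_{H^2(\R^d)}\le c\|LV\|_{\R^d}\le cR,
\]
where the $H^2$ bound follows from Plancherel's theorem and Poincar\'e's inequality.

Let $p$ be the traction of $V$ on $\Gamma_N$. The trace theorem gives the bound on $p$, and Green's formula gives $\|e(U-V)\|\le c\rho$. The competitor $(V,\psi)$ in \eqref{eq:square} proves the second estimate in \eqref{eq:cubes}. By \eqref{eq:univ} we have $\|\ph\,e(V)\|\le c$, so $\sum_{Q\subset\Omega}\|\ph\|_{K_Q}^2\le c\rho^2$. The first estimate follows by summing the Poincar\'e inequalities $\|\ph\|_Q^2\le c\|\ph\|_{K_Q}^2+c\rho^2\|\nabla\ph\|_Q^2$.
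\end{proof}

\begin{lemma}\label{lem:rec}
Let $S$ be attached, $\pb$ a phase field and $\delta>0$. There is $p\in L^2(\Gamma_N;\R^d)$ such that, for all $\kappa$ and all phase fields $\pb'$, every minimizer of $\mathcal E_\kappa(\cdot,\cdot\,;\sqrt\kappa p,\pb')$ satisfies
\[
\|\ph-P_S\pb\|_{H^1}^2\le c\big(\delta+\|\pb'-\pb\|\big).
\]
\end{lemma}
\begin{proof}
Choose $r\in(0,1)$ and a phase field $\psi$ that vanishes within distance $r$ of $S$, with $\Psi(\psi,\pb)\le\Psi(P_S\pb,\pb)+\delta$. Cover $S$ by finitely many open sets $Z_j$ of diameter less than $r$, such that each $Z_j$ meets $S$ and $Z_j\cap\Omega$ is connected. Put $O:=\Omega\cap\bigcup Z_j$. In each $Z_j$ that meets $\Gamma_N$, choose a ball centered on $\Gamma_N$ and disjoint from $\Gamma_D$. Let $O'$ be the union of $O$ and these balls. Then $O'\cap\Omega=O$. As $S$ is attached, each component of $O'$ contains one of the balls, and hence points outside $\overline\Omega$.

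Apply Lemma~\ref{lem:cubes} to the largest admissible family of width $\rho$ in $O'$. By \eqref{eq:convex} and \eqref{eq:cubes},
\[
c^{-1}\|\ph-P_S\pb\|_{H^1}^2\le\delta+c\rho^2+c\|\pb'-\pb\|-\langle A(P_S\pb,\pb),\ph\rangle .
\]
Each compact subset of $O$ lies in $D_\Omega$ for small $\rho$. So along any sequence of minimizers with $\rho\to0$, every weak limit of $\ph$ vanishes on $O$ and belongs to $H_S$. The last term thus tends to zero, uniformly in $\kappa$, $\pb'$ and the minimizer. It remains to fix $\rho$ small enough.
\end{proof}

For the converse we must show that intact material moves almost rigidly, although \eqref{eq:univ} gives no control of the strain in the broken part. The next lemma provides a Korn inequality outside an explicit exceptional set.

\begin{lemma}\label{lem:korn}
There is $\epsilon_0>0$ with the following property. Let $B\subset\R^d$ be open and convex, contained in a ball of radius $r$ and containing one of radius $r/4$. Let $u\in H^1(B;\R^d)$ and $0\le\phi\in H^1(B)$, with $r^{-1}\|\phi\|_B+\|\nabla\phi\|_B\le\epsilon_0r^{d/2-1}$. Set
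\[
I[g](x):=\int_B\frac{|g(y)|}{|x-y|^{d-1}}\,dy,\qquad\Xi:=\{x\in B:I[\nabla\phi](x)>\epsilon_0\}.
\]
Then $|\Xi|\le cr^2\|\nabla\phi\|_B^2$, and there is a rigid motion $a$ with $\|u-a\|_{B\setminus\Xi}\le cr\|e(u)\|_{B\cap\{\phi<1\}}$.
\end{lemma}
\begin{proof}
By scaling, let $r=1$. We use the standard estimates
\[
\|g\|_{L^1(B)}+\int_B\int_{[x,y]}|g|\,ds\,dy\le cI[g](x),\qquad\|I[g]\|_{L^s(B)}\le c\|g\|_{L^s(B)}\quad(s=1,2).
\]
The second one gives the bound on $|\Xi|$. Put $f:=|e(u)|1_{\{\phi<1\}}$, $m:=\|f\|_{L^1(B)}$ and $F(x,y):=\int_{[x,y]}f\,ds$. Call $(x,y)$ \emph{good} if $\phi(y)+\int_{[x,y]}|\nabla\phi|\,ds<1$. For almost every good pair we have $\phi<1$ on $[x,y]$, so every rigid motion $a$ satisfies
\begin{equation}\label{eq:seg}
\big|\big((u-a)(x)-(u-a)(y)\big)\cdot(x-y)\big|\le cF(x,y).
\end{equation}
By Chebyshev's inequality, we can choose generic points $y_0,\dots,y_d\in B$ near the vertices of a regular simplex of fixed size such that, for all $i,j$,
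\[
\phi(y_i)+I[\nabla\phi](y_i)+\int_{[y_i,y_j]}|\nabla\phi|\,ds\le c\epsilon_0,\qquad I[f](y_i)+F(y_i,y_j)\le cm .
\]
For small $\epsilon_0$ all pairs $(y_i,y_j)$ are good. By \eqref{eq:seg}, the affine interpolant of $u$ at these points has a symmetric gradient of size at most $cm$. Hence some rigid motion $a$ satisfies $|(u-a)(y_i)|\le cm$ for all $i$.

For $x$ in a set $B'\subset B$ with $|B'|\ge\frac34|B|$, all pairs $(x,y_i)$ are good and $F(x,y_i)\le cm$. Then $|(u-a)(x)\cdot(x-y_i)|\le cm$ for all $i$, and taking differences gives $|u-a|\le cm$ on $B'$.

Now let $x\in B\setminus\Xi$. For small $\epsilon_0$, the points $y\in B'$ for which $(x,y)$ is good form a set $G$ with $|G|\ge\frac12|B|$. On $G$ we have $|(u-a)(x)\cdot(x-y)|\le c(m+F(x,y))$. Since $\int_G|\xi\cdot(x-y)|\,dy\ge c^{-1}|\xi|$ for all $\xi\in\R^d$, integration gives $|(u-a)(x)|\le cI[f](x)$ for almost every such $x$. Taking $L^2$ norms completes the proof.
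\end{proof}

In the plane, the hypothesis of Lemma~\ref{lem:korn} can be verified at \emph{all} small scales around each point where a subsolution is not small. This lets us extend the strain of the intact part to the whole body. Let $Y$ be the finite set of corners of $\Omega$ and endpoints of the segments in \ref{A3}.

\begin{lemma}\label{lem:ext}
Let $d=2$. There are $\Lambda,t_0>0$ with the following property. Let $0<t<t_0$ and $r:=\exp(-\Lambda/t^2)$. For a subsolution $\ph\in C(\overline\Omega)$, set
\[
E:=\{x\in\overline\Omega:\ \ph(x)\ge t,\ \dist(x,Y)\ge\sqrt r\}.
\]
Then for each $u\in H_D^1$ there is $z\in H_D^1$ with $e(z)=e(u)$ a.e.\ on $E$ and $\|e(z)\|\le ct^{-1}r^{-4}\|\ph\,e(u)\|$.
\end{lemma}
\begin{proof}
We may assume $E\ne\emptyset$. Let $f:=|e(u)|1_{\{\ph>t/2\}}$, extended by zero, so that $\|f\|\le2t^{-1}\|\ph\,e(u)\|$. We repeatedly use that the $L^2$ norm of an affine map on a disc is controlled by its norm on any subset filling a fixed fraction of the disc.

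\Part{Part 1: Smallness at all scales}
Let $x\in E$. For small $t_0$, the disc $B(x,2r)$ meets $\partial\Omega$ at most in one chord, which lies either in $\Gamma_D$ or in $\Gamma_N$. Extend $\ph$ across this chord by even reflection. Then $-\Delta\ph\le c$ in the disc, so the mean of $\ph$ on $B(x,\varrho)$ is at least $t-c\varrho^2\ge3t/4$ for all $\varrho\le2r$. Put $\phi:=(3-4\ph/t)_+$, so that $\{\phi<1\}=\{\ph>t/2\}$. Poincar\'e's inequality and \eqref{eq:small} give
\begin{equation}\label{eq:scales}
\varrho^{-1}\|\phi\|_{B(x,\varrho)}+\|\nabla\phi\|_{B(x,\varrho)}\le ct^{-1}|\log r|^{-1/2}=c\Lambda^{-1/2}\qquad(0<\varrho\le2r).
\end{equation}

\Part{Part 2: Extension to a neighborhood of $E$}
By continuity, there is $s\in(0,r)$ with $\ph>t/2$ within distance $2s$ of $E$. No constant will depend on $s$. On $N:=\{y\in\overline\Omega:\dist(y,E)\le r\}$ put $\varrho(y):=\frac1{10}\max\{\dist(y,E),s\}$. Vitali's lemma yields finitely many discs $B_j=B(y_j,\varrho_j)$, with $y_j\in N$ and $\varrho_j=\varrho(y_j)$, such that the $\frac1{10}B_j$ are disjoint and the $\frac12B_j$ cover $N$. Intersecting discs $4B_j$ have comparable radii, so these discs have bounded overlap. Let $(\chi_j)$ be a partition of unity on $N$ subordinate to $(B_j)$, with $|\nabla\chi_j|\le c/\varrho_j$. Call $j$ \emph{near} if $\dist(y_j,E)\le s$.

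Let $B_j^*:=4B_j\cap\Omega$ if $4B_j$ meets $\Gamma_N$. Otherwise let $B_j^*:=4B_j$, and extend $u$ by zero across $\Gamma_D$. Since $4B_j\subset B(x,14\varrho_j)$ for some $x\in E$, \eqref{eq:scales} allows us to apply Lemma~\ref{lem:korn} on $B_j^*$ if $\Lambda$ is large. We obtain rigid motions $a_j$ with
\[
\|u-a_j\|_{B_j^*\setminus\Xi_j}\le c\varrho_j\|f\|_{B_j^*},\qquad|\Xi_j|\le c\varrho_j^2/\Lambda .
\]
For near $j$ we have $f=|e(u)|$ on $B_j^*$, so we use $\phi=0$ instead and get $\Xi_j=\emptyset$. If $B_j$ meets $\Gamma_D$, then $u=0$ on a fixed fraction of $B_j^*$, and for large $\Lambda$ we may take $a_j=0$. If $B_j\cap B_k\cap\Omega\neq\emptyset$, then $|B_j^*\cap B_k^*\cap\Omega|\ge c^{-1}\varrho_j^2$. For large $\Lambda$, which we now fix, this implies $\|a_j-a_k\|_{B_j}\le c\varrho_j\|f\|_{B_j^*\cup B_k^*}$.

Set $z_j:=u$ for near $j$, $z_j:=a_j$ otherwise, and $z':=\sum_j\chi_jz_j$ on $N$. Only near discs meet $E$, so $z'=u$ on $E$. Moreover, $z'=0$ on $\Gamma_D\cap N$. On $B_k\cap N$ we have
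\[
e(z')=\sum_j\chi_je(z_j)+\sum_j\nabla\chi_j\odot(z_j-z_k),
\]
where $\odot$ is the symmetric tensor product. The estimates above and the bounded overlap give $\|e(z')\|_N\le c\|f\|$.

\Part{Part 3: Cutting off}
Choose a maximal $r/2$-separated set of points $x_l\in E$. There are at most $cr^{-2}$ of them. On each convex set $\Omega\cap B(x_l,r)$, Lemma~\ref{lem:korn} with $\phi=0$ shows that $z'$ is within $cr\|f\|$ of a rigid motion in $L^2$. As before, this motion can be taken to be zero if $B(x_l,3r/4)$ meets $\Gamma_D$. If two of the sets $\Omega\cap B(x_l,3r/4)$ intersect, their motions differ by at most $cr^{-1}\|f\|$, uniformly on $\Omega$.

Let $N'$ be the union of these smaller sets. Summing along chains, we find a map $a$, rigid on each component of $N'$, with $\|z'-a\|_{N'}\le cr^{-3}\|f\|$. It is zero on every component for which one of the discs $B(x_l,3r/4)$ meets $\Gamma_D$. Now $z:=(1-5\dist(\cdot,E)/r)_+\,(z'-a)$ has the required properties.
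\end{proof}

We can now describe all planar minimizers.

\begin{proposition}\label{prop:plane}
Let $d=2$. For all $\kappa$, $q$, $\pb$ and every minimizer $(u,\ph)$ of $\mathcal E_\kappa(\cdot,\cdot\,;q,\pb)$, there is an attached set $S$ with
\[
\|\ph-P_S\pb\|_{H^1}+\|\ph\,e(u)\|\le c|\log\kappa|^{-1/4}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:univ}, we may assume that $\kappa$ is small. Put $r:=\kappa^{1/16}$ and $t:=(\Lambda/|\log r|)^{1/2}$. By \ref{F3}, Lemma~\ref{lem:ext} applies, and it provides $z$ with $\sqrt\kappa\|e(z)\|\le ct^{-1}\kappa^{1/4}\le t$. Define
\begin{gather*}
Z:=\{x\in\overline\Omega:\ \ph(x)\le t\ \text{ or }\ \dist(x,Y)\le\sqrt r\},\\
X:=\{w\in H_D^1:\ e(w)=0\text{ a.e.\ in }\Omega\setminus Z\}.
\end{gather*}
Let $w$ be the orthogonal projection of $U$ onto $X$. Since $v-\sqrt\kappa z\in X$, \eqref{eq:univ} gives
\begin{equation}\label{eq:proj}
\|e(w-U)\|^2\le\|e(v-U)\|^2+ct .
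\end{equation}

\Part{Part 1: Unattached components carry no strain}
Let $S$ be the union of the components of the compact set $Z$ that meet $\overline{\Gamma_N}$. In a compact space, each component is the intersection of the clopen sets containing it. Hence $Z\setminus S$ is the union of the relatively clopen sets $Z_0\subset Z$ that avoid $\overline{\Gamma_N}$, and countably many of them suffice. In particular, $S$ is compact and attached.

Fix such a set $Z_0$, and consider the field $1_{Z_0\cap\Omega}\,e(w)$ on a large disc. Near $Z_0$ it is the symmetric gradient of the zero extension of $w$, because $w=0$ on $\Gamma_D$ and $e(w)=0$ off $Z$. Away from $Z_0$ it vanishes. By \ref{F2}, it equals $e(y)$ for some $y\in H^1$. The exterior of $\overline\Omega$ in the disc is connected by \ref{A3}, so after subtracting a rigid motion we have $y=0$ there. Thus $y\in X\cap H_0^1(\Omega;\R^2)$ and $(\C e(U),e(y))=0$. Therefore
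\[
0=(\C e(w-U),e(y))=\|e(w)\|_{Z_0}^2 .
\]
We conclude that $e(w)=0$ a.e.\ in $\Omega\setminus S$.

\Part{Part 2: Comparison}
As $P_S\pb=0$ a.e.\ on $S$, the first term on the right of \eqref{eq:square} vanishes for the competitor $(w,P_S\pb)$. Minimality and \eqref{eq:proj} give
\[
\tfrac14\|\ph\,e(u)\|^2+\Psi(\ph,\pb)\le\Psi(P_S\pb,\pb)+ct .
\]
Take $\Sigma=Y$ and $\psi:=\min\{(\ph-2t)_+,\omega_{2\sqrt r}\}$. This function vanishes near $Z$, so it belongs to $H_S$. By \eqref{eq:cut}, $\Psi(\psi,\pb)\le\Psi(\ph,\pb)+ct$. Hence \eqref{eq:convex} yields $\|\ph\,e(u)\|^2+\|\psi-P_S\pb\|_{H^1}^2\le ct$. Finally, $\|\psi-\ph\|_{H^1}^2\le ct$ by \eqref{eq:cacc}, \eqref{eq:cut} and \eqref{eq:small}. Since $t=c|\log\kappa|^{-1/2}$, the claim follows.
\end{proof}

In three dimensions, the counterpart is a density result of the type found in \cite{CDM,CM}. We include the argument for our nonlinear operator.

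\begin{lemma}\label{lem:dense}
Let $d=3$. Every subsolution $\ph$ for $\pb$ is an $L^2$ limit of profiles $P_S\pb$ with attached $S$.
\end{lemma}
\begin{proof}
For $0\le W\in L^\infty(\Omega)$, let $\ph_W$ be the phase field that solves $A(\ph_W,\pb)+G_c\varepsilon W\ph_W=0$. By strong monotonicity, $\|\ph_W-\ph_{W'}\|_{H^1}\le c\|W-W'\|$.

Let $\ph_k$ minimize $\Psi(\cdot,\pb)+\frac k2\|(\,\cdot-\ph)_+\|^2$. Testing its equation and the subsolution inequality with $(\ph-\ph_k)_+$ shows $\ph_k\ge\ph$. Thus $\frac k2\|\ph_k-\ph\|^2\le\Psi(\ph,\pb)$. Moreover, $\ph_k=\ph_W$ for $G_c\varepsilon W=k(1-\ph/\ph_k)$, read as $0$ where $\ph_k=0$. It therefore suffices to approximate $\ph_W$ for $0\le W\in C_c(\Omega)$.

Tile $\R^3$ by cubes of small width $2\ell$ with centers $x_j$. Where $W(x_j)>0$, define $r_j<\ell$ by $4\pi/(r_j^{-1}-\ell^{-1})=8\ell^3W(x_j)$, and let $S_\ell:=\bigcup\overline B(x_j,r_j)$. Let $w_\ell$ be the continuous function that is $0$ on $S_\ell$, harmonic in the shells $r_j<|x-x_j|<\ell$, and $1$ elsewhere. Then $\|\nabla w_\ell\|^2=\sum8\ell^3W(x_j)$ is bounded, and $w_\ell\rightharpoonup1$ in $H^1(\Omega)$. For $\xi\in H_{S_\ell}$, let $\xi_j$ be its mean on $\partial B(x_j,\ell)$. Green's formula and the trace and Poincar\'e inequalities on the cubes give
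\[
(\nabla w_\ell,\nabla\xi)=\sum_j8\ell^3W(x_j)\xi_j=(W,\xi)+o(1)\|\xi\|_{H^1}.
\]
Test the equation of $\ph_\ell:=P_{S_\ell}\pb$ with $w_\ell\psi$ for smooth $\psi$, and use
\[
(\nabla\ph_\ell,\nabla(w_\ell\psi))=(w_\ell\nabla\ph_\ell,\nabla\psi)+(\nabla w_\ell,\nabla(\ph_\ell\psi))-(\ph_\ell\nabla w_\ell,\nabla\psi).
\]
It follows that every weak limit of $\ph_\ell$ solves the equation of $\ph_W$, so $\ph_\ell\to\ph_W$ in $L^2(\Omega)$.

Finally, join each ball to $\Gamma_N$ by a polygonal path in $\overline\Omega$, and let $\Sigma$ be the union of the paths. Then $S_\ell\cup\Sigma$ is attached. By \eqref{eq:cut}, the minima of $\Psi(\cdot,\pb)$ on $H_{S_\ell\cup\Sigma}$ and on $H_{S_\ell}$ agree, so the two profiles coincide.
\end{proof}

\section{Convergence of the control problems}\label{sec:conv}
Let $j(\alpha,\kappa)$ denote the infimum in \eqref{P}. Our main result identifies its limit.

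\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}. Let $J$ be continuous on $L^2(\Omega)^M$ and fix $\alpha>0$.
\begin{enumerate}[label=\textnormal{(T\arabic*)}]
\item\label{T1} We have $\lim_{\kappa\to0}j(\alpha,\kappa)=j_0:=\inf_{\mathcal R}J$.
\item\label{T2} Let $\kappa\to0$, and let $(q_\kappa,u_\kappa,\ph_\kappa)$ be feasible with objective value $j(\alpha,\kappa)+o(1)$. Then $q_\kappa\to0$ in $L^2$. The $\ph_\kappa$ are relatively compact in $L^2(\Omega)^M$, and each of their limit points minimizes $J$ on the $L^2$ closure $\overline{\mathcal R}$.
\item\label{T3} If $d=2$, every feasible history of \eqref{P} lies within $c|\log\kappa|^{-1/4}$ of $\mathcal R$ in $H^1(\Omega)^M$.
\item\label{T4} If $d=3$, then $\overline{\mathcal R}$ is the convex set $\mathcal C$, and \ref{T1} and \ref{T2} also hold for \textnormal{(P$_\kappa'$)}.
\end{enumerate}
\end{theorem}
For $d=3$ and $J(\ph)=\frac12\sum_i\|\ph^i-\ph_d^i\|^2$, the optimal histories of both problems thus converge to the $L^2$ projection of $\ph_d$ onto $\mathcal C$, whatever $\C$, $\alpha$ and $\Gamma_N$ are.

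\begin{proof}
We bound $j(\alpha,\kappa)$ from both sides.
\Part{Part 1: Upper bound}
Let $\hat\ph\in\mathcal R$, with sets $S_i$ and $\hat\ph^0=\ph^0$, and let $0<\delta<1$. Choose $p^i$ by Lemma~\ref{lem:rec} for $S_i$, $\hat\ph^{i-1}$ and $\delta$. For all $\kappa$, any feasible history of \eqref{P} with forces $q^i=\sqrt\kappa p^i$ satisfies
\[
\|\ph^i-\hat\ph^i\|_{H^1}^2\le c\big(\delta+\|\ph^{i-1}-\hat\ph^{i-1}\|\big).
\]
By induction, $\|\ph^i-\hat\ph^i\|_{H^1}\le c\delta^{2^{-M}}$ for all $i$. As $\mathcal C$ is closed, this shows $\mathcal R\subset\mathcal C$. The control cost is $\frac{\alpha\kappa}2\sum_i\|p^i\|^2_{L^2(\Gamma_N)}$. Letting first $\kappa\to0$ and then $\delta\to0$ gives $\limsup j(\alpha,\kappa)\le J(\hat\ph)$. Hence $\limsup j(\alpha,\kappa)\le j_0$. The same bound holds for (P$_\kappa'$), whose feasible set is larger.

\Part{Part 2: Location of the feasible histories}
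For $d=2$, apply Proposition~\ref{prop:plane} in each time step. The resulting sets $S_i$ define an element of $\mathcal R$, and \eqref{eq:lip} and induction prove \ref{T3}. For $d=3$, Lemma~\ref{lem:dense} and \eqref{eq:lip} show in the same way that $\mathcal R$ is dense in $\mathcal C$, which contains the feasible histories of both problems.

\Part{Part 3: Conclusion}
The functional $J$ is uniformly continuous on the compact set $\mathcal C$. By Part~2, $J(\ph)\ge j_0-o(1)$ uniformly over the feasible histories as $\kappa\to0$. Together with Part~1, this proves \ref{T1}. For the points in \ref{T2} it also shows that the control cost tends to $0$ and that $J(\ph_\kappa)\to j_0$. Their limit points lie in $\overline{\mathcal R}$ by Part~2. For $d=3$, this reasoning applies to (P$_\kappa'$) without change.
\end{proof}

\section{Error estimates}\label{sec:err}
By Theorem~\ref{thm:main}, a crack buried in a three-dimensional body costs nothing in the limit. We now determine how fast this limit is approached.

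\begin{assumption}\
\begin{enumerate}[label=\textnormal{(A\arabic*)},start=4]
\item\label{A4} We have $d=3$, $M=1$ and $\ph^0=1$. The set $S$ is nonempty, compact, connected and contained in an open ball $B_0$ with $\overline{B_0}\subset\Omega$. Its profile $\ph_S:=P_S1$ satisfies $\ph_S\le c/|\log\dist(\cdot,S)|$ near $S$.
\end{enumerate}
\end{assumption}
The last condition holds, for example, for a flat disc or a connected finite union of triangles. Such sets satisfy a capacity density condition, so $\ph_S$ vanishes at $S$ at a H\"older rate, see \cite[Chapter 6]{HKM}. In this section, constants may depend on $S$.

\begin{theorem}\label{thm:rate}
Assume \ref{A1}, \ref{A2} and \ref{A4}. Let $J(\ph)=\|\ph-\ph_S\|_{L^1}$ or $J(\ph)=\|\ph-\ph_S\|_{H^1}^2$. Whenever $\alpha\kappa$ is sufficiently small,
\[
\frac{c^{-1}}{\log\log\log\frac1{\alpha\kappa}}\le j(\alpha,\kappa)\le\frac c{\log\log\log\frac1{\alpha\kappa}} .
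\]
\end{theorem}
\begin{proof}
Put $\beta:=G_c/\varepsilon+\eta$ and $b(\ph,\psi):=G_c\varepsilon(\nabla\ph,\nabla\psi)+\beta(\ph,\psi)$. For phase fields, $\Psi(\ph):=\Psi(\ph,1)=\frac12b(1-\ph,1-\ph)$. For a minimizer $(u,\ph)$, write $\zeta:=\ph_S-\ph$ and $\mu:=(1-\kappa)\ph|e(u)|^2$. By \eqref{eq:EL}, $b(1-\ph,\psi)=\int\mu\psi$ for bounded $\psi$, while $b(1-\ph_S,\cdot)$ vanishes on $H_S$. Testing with $\ph$ and $\ph_S$, respectively, gives
\begin{equation}\label{eq:id}
\tfrac{1-\kappa}2\|\ph\,e(u)\|^2+\Psi(\ph)-\Psi(\ph_S)=\frac\beta2\int_\Omega\zeta .
\end{equation}

\Part{Part 1: Upper bound}
Let $\Sigma$ be a polygonal path that starts in $S$, avoids $\Gamma_D$, leaves $\Omega$ through $\Gamma_N$ and ends just outside $\overline\Omega$. For small $r$, put $\rho:=r^2$ and $\delta:=1/|\log r|$. The cubes of width $\rho$ that meet the open $r$-neighborhood of $S\cup\Sigma$ form an admissible family. By \ref{A4}, $\psi:=\min\{(\ph_S-c\delta)_+,\omega_{2r}\}$ vanishes on them. For the force of Lemma~\ref{lem:cubes}, \eqref{eq:cubes} and \eqref{eq:cut} show that both sides of \eqref{eq:id} are at most $c\delta$.

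Let $0\le\chi\le1$ equal $1$ near $S$ and vanish beyond distance $r$, with $|\nabla\chi|\le c/r$. By \eqref{eq:cubes} and \eqref{eq:cacc}, $\|\chi\ph\|_{H^1}\le cr$. Since $(1-\chi)\ph\in H_S$,
\[
\tfrac12b(\zeta,\zeta)=\Psi(\ph)-\Psi(\ph_S)+b(1-\ph_S,\chi\ph)\le c\delta .
\]
For $\xi:=((1-\chi)\ph-\ph_S)_+\in H_S$ we have $b(\ph-\ph_S,\xi)\le0$. Hence $b(\xi,\xi)\le-b(\chi\ph,\xi)$ and $\|\xi\|\le cr$. As $(-\zeta)_+\le\xi+\chi\ph$ and $\int\zeta\le c\delta$, we also get $\|\zeta\|_{L^1}\le c\delta$.

Choose $r$ such that the bound $\exp\exp(cr^{-6})$ on $p$ equals $(\alpha\kappa)^{-1/4}$. Then the control cost is at most $\sqrt{\alpha\kappa}$, and $\delta\le c/\log\log\log\frac1{\alpha\kappa}$.

\Part{Part 2: The field $e(U)$ is large in a shell around $S$}
Write $B_0=B(0,\ell_0)$ and fix $\ell>0$ with $\overline B(0,\ell_0+7\ell)\subset\Omega$. Let $T:=\{\ell_0+3\ell<|x|<\ell_0+4\ell\}$. By the maximum principle, $\ph_S\ge4c_0>0$ on $\Omega\setminus B_0$. We claim that for each $m_*$ there is $\delta_*>0$ such that, for all $\kappa$, all forces and all minimizers,
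\begin{equation}\label{eq:start}
\|\zeta\|_{L^1}\le\delta_*\quad\Longrightarrow\quad\sup_T|e(U)|>m_* .
\end{equation}
Otherwise, there is a sequence with $\zeta_n\to0$ in $L^1$ and $|e(U_n)|\le m_*$ on $T$. By \eqref{eq:univ}, $e(v_n)$ is bounded in $L^2(T)$ and $\zeta_n\rightharpoonup0$ in $H^1$. Then \eqref{eq:id} and weak lower semicontinuity give $\|\ph_ne(u_n)\|\to0$ and $\zeta_n\to0$ in $H^1$. Set
\[
\phi_n:=\frac{|\zeta_n|}{2c_0},\qquad\pi_n(x):=\phi_n(x)+\frac1{\epsilon_0}\int_\Omega\frac{|\nabla\phi_n(y)|}{|x-y|^2}\,dy .
\]
The Fourier transform of $|x|^{-2}$ is a multiple of $|\xi|^{-1}$, so $\pi_n\to0$ in $H^1(\Omega)$. Outside $B_0$, the inequality $\phi_n<1$ implies $\ph_n>2c_0$.

Cover $\overline T$ by finitely many balls in $\Omega\setminus B_0$ with connected union, and apply Lemma~\ref{lem:korn} on each. The exceptional sets lie in $\{\pi_n>1\}$, whose measure tends to zero. Comparing the rigid motions on the overlaps, we obtain a single one, $a_n$, with
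\[
\|u_n-a_n\|_{T\cap\{\pi_n<1\}}\to0 .
\]
Thus $y_n:=\sqrt{\kappa_n}(u_n-a_n)$ tends to zero in measure on $T$, and $e(y_n)=e(v_n)$ is bounded in $L^2(T)$. By Korn's inequality and Rellich's theorem, $\|y_n\|_T\to0$.

Take a cutoff $0\le\chi\le1$ that equals $1$ on the ball enclosed by $T$ and $0$ beyond $T$. Consider $u_n':=u_n-\chi(u_n-a_n)$ and $\ph_n':=(1-\pi_n)_+$. Since $e(u_n')=(1-\chi)e(u_n)-\nabla\chi\odot(u_n-a_n)$, we have
\[
\|\ph_n'e(u_n')\|\to0,\qquad\kappa_n\|e(u_n')\|^2\le\kappa_n\|e(u_n)\|^2+o(1),\qquad\Psi(\ph_n')\to0 .
\]
The work of the force is unchanged. Minimality therefore gives $\Psi(\ph_n)\to0$, so $\ph_S=1$. This contradicts \ref{A4} and proves \eqref{eq:start}.

\Part{Part 3: A chain of damaged balls}
Fix $m_*$ large, as required below. For the lower bound it suffices to consider feasible points with $\|\zeta\|_{L^1}\le\delta_*$ and $\|p\|_{L^2(\Gamma_N)}\le R:=(\alpha\kappa)^{-1/2}$, since the objective is bounded away from zero at all others. Let $f:=|e(U)|$, and choose $x_0\in T$ with $m_0:=f(x_0)>m_*$. By interior estimates, $f\le cR$ on $B(x_0,2\ell)$. With $\theta$ from \ref{F1}, set $m_{k+1}:=m_k^{1+\theta/4}$.

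Given $x_k\in B(x_0,\ell)$ with $f(x_k)=m_k$, let $r_k\le\ell$ be the largest radius such that $f\le m_{k+1}$ on $B(x_k,r_k)$. If $r_k=\ell$, we stop. Otherwise we choose $x_{k+1}\in\partial B(x_k,r_k)$ with $f(x_{k+1})=m_{k+1}$, and stop if $x_{k+1}\notin B(x_0,\ell)$. The construction ends after $N\le c\log\log R$ balls. With $t_k:=|x_k-x_0|$, the intervals $[t_k,t_k+r_k]$ cover $[0,\ell]$.

Let $B_k':=B(x_k,r_k/4)$. If $f\le m_k^{1/2}$ on half of $B_k'$, then \ref{F1} gives
\[
m_k\le c\,m_k^{\theta/2+(1-\theta)(1+\theta/4)}\le c\,m_k^{1-\theta/4},
\]
which is false for large $m_*$. So $f>m_k^{1/2}$ on at least half of $B_k'$. By \eqref{eq:univ}, the set $\{f>m_k^{1/2},\ \ph>c_0\}$ has measure at most $c/m_k$. Hence there is $c_1$ such that $r_k\ge c_1m_k^{-1/3}$ implies $\ph\le c_0$, and thus $\zeta\ge3c_0$, on a quarter of $B_k'$.

Discard the indices with $r_k<c_1m_k^{-1/3}$ or $r_k<\ell/(4N)$. For large $m_*$, their radii add up to at most $\ell/2$. For the remaining indices we can therefore choose disjoint measurable sets $I_k\subset[t_k,t_k+r_k]\cap[0,\ell]$ with $\sum|I_k|\ge\ell/2$.

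\Part{Part 4: The capacity of the chain}
The density $\nu:=\sum_k|I_k|\,1_{B_k'}/|B_k'|$ satisfies $\int|\zeta|\nu\ge c^{-1}$. By Newton's theorem, the mean of $|x-y|^{-1}$ over $B_i'\times B_k'$ is at most $c/(r_i+r_k+|x_i-x_k|)$. For $s\in I_i$ and $s'\in I_k$, this is at most $c/(|s-s'|+\ell/N)$. Hence
\[
\iint\frac{\nu(x)\nu(y)}{|x-y|}\,dx\,dy\le c\int_0^\ell\!\!\int_0^\ell\frac{ds\,ds'}{|s-s'|+\ell/N}\le c\log(2N).
\]
The left side is $4\pi$ times the squared norm of $\nu$ as a functional with respect to $\|\nabla\cdot\|_{\R^3}$. Let $\chi\in C_c^\infty(B(x_0,3\ell))$ be a translate of a fixed cutoff, equal to $1$ on $B(x_0,2\ell)$. Applying $\nu$ to $|\chi\zeta|$ gives
\[
\|\chi\zeta\|_{H^1}^2\ge\frac{c^{-1}}{\log(2N)}\ge\frac{c^{-1}}{\log\log\log R}.
\]
This proves the lower bound for the $H^1$ functional. For the other one, note that $b(\zeta,\psi)=\int\mu\psi$ for bounded $\psi$ supported away from $S$. As $\mu\ge0$ and $|\zeta|\le1$,
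\[
b(\chi\zeta,\chi\zeta)=b(\zeta,\chi^2\zeta)+G_c\varepsilon\|\zeta\nabla\chi\|^2\le b(\zeta,\chi^2)+c\|\zeta\|_{L^1}\le c\|\zeta\|_{L^1},
\]
where the last step is an integration by parts.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} does not require $\kappa$ itself to be small. For any fixed $\kappa$, it therefore also gives the sharp rate as the Tikhonov parameter $\alpha$ tends to zero.
\end{remark}

\section{A simple example}\label{sec:ex}
Let $M=1$ and $\ph^0=1$, and ask for uniform partial damage, that is, $J(\ph)=\frac12\|\ph-s\|^2$ with a constant $s\in(0,1)$.

\begin{lemma}
The limit value satisfies $j_0=0$ if $d=3$, and $j_0>0$ if $d=2$.
\end{lemma}
\begin{proof}
The constant $s$ is a subsolution, so the first claim follows from \ref{T4}. Let $d=2$, and suppose that $\ph_n=P_{S_n}1\to s$ in $L^2(\Omega)$ with attached $S_n$. Fix $m$ disjoint discs $B(x_k,2r)$ with closures in $\Omega$. If $S_n$ meets $B(x_k,r)$, it meets every circle about $x_k$ in the annulus $G_k:=B(x_k,2r)\setminus\overline B(x_k,r)$. Poincar\'e's inequality on these circles gives $\|\ph_n\|_{G_k}\le cr\|\nabla\ph_n\|_{G_k}$, so $\|\nabla\ph_n\|_{G_k}\ge c^{-1}s$ for large $n$, with $c$ independent of $r$ and $m$.

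Since $\|\nabla\ph_n\|\le c$, for large $m$ one of the discs $B(x_k,r)$ avoids $S_n$ for infinitely many $n$. In that disc the limit solves $A(s,1)=0$, which forces $s=1$, a contradiction.
\end{proof}

In three dimensions, the optimal phase fields thus converge to the constant $s$ while the forces that produce them vanish. For a polygon as in \ref{A3}, \ref{T3} shows that for small $\kappa$ all energy minimizers keep a fixed distance from $s$, however large the force is.

\end{document}
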